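# A Hölder inequality for nearest neighbour statistics

Claude

*Autonomous unpublished manuscript*

Attach to each point of a random sample a function of that point and its $k$ nearest neighbours. Each of these random variables depends on the whole sample. We ask whether they nevertheless satisfy a generalized Hölder inequality whose exponent does not grow with the sample size. For independent points without distance ties, in any space of finite strict kissing number $\tau$, we show that they do. The exponent $p=4k\tau+1$ always suffices, and $p=(2+o(1))k\tau$ suffices as $k\to\infty$. In any finite-dimensional normed space, no exponent below $2k\tau+1$ works for all such samples. For finite Poisson samples in these spaces, with a density that is positive on an open set, the best exponent is $(1+o(1))k\tau$. A nearest neighbour average over $n$ independent and identically distributed points therefore obeys the variance and Chernoff bounds of an average of $n/p$ independent terms. The order $k\tau$ cannot be improved in the variance bound, even when the kurtosis is bounded.

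**Keywords: nearest neighbours; Finner's inequality; relative entropy; kissing number; curse of dimensionality**

## 1. Introduction

Let $\Omega$ be a measurable space and let $\rho:\Omega\times\Omega\to[0,\infty)$ be a symmetric measurable function, which we call the distance. The main example is the distance given by a norm on $\mathbb R^d$. Points may also carry marks, such as labels or responses, which the distance ignores.

The *strict kissing number* $\tau$ is the largest $t$ for which there are points $y,x_1,\dots,x_t$ with

$$\rho(x_a,x_b)>\max\{\rho(x_a,y),\rho(x_b,y)\}\qquad(a\ne b).\tag{1.1}$$

We assume that $\tau$ is finite. For a norm, it is the largest number of unit vectors whose mutual distances exceed $1$ (appendix A). Thus $\tau=2^d$ for the maximum norm. For the Euclidean norm it lies between $2^{0.2075d(1+o(1))}$ and $2^{0.401d(1+o(1))}$ (Wyner 1965; Kabatiansky & Levenshtein 1978).

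Let $X_1,\dots,X_n$ be independent random points of $\Omega$, not necessarily identically distributed. The sample has *no ties* if $\rho(X_i,X_l)\ne\rho(X_i,X_m)$ almost surely for all distinct $i,l,m$. For a norm, this holds whenever the positions have densities. Let $\nu_i(\ell)$ be the index of the $\ell$th nearest neighbour of $X_i$, and define the *tuple*

$$Z_i=(X_i,X_{\nu_i(1)},\dots,X_{\nu_i(k)}).$$

If there are fewer than $k$ other points, the tuple lists them all. We write $\mathcal E$ for expectation.

Evans (2008) studied sums of the variables $h(Z_i)$ for arbitrary $h$, and proposed treating the graph of shared neighbours as a dependency graph. That graph has bounded degree. However, it is random, and in an identically distributed sample any two tuples share a point with positive probability. Variables with a true dependency graph of bounded degree satisfy Hölder's inequality with a bounded exponent. We ask whether the tuples do so too, and what the exponent is.

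The answer involves the numbers

$$c_k=\inf_{j\in\mathbb N,\ 0<s\le1}\ \frac{j}{s(1-s/2)\,P(\mathrm{Bin}(k-1,s)<j)},$$

which do not depend on the space. We show in appendix A that

$$c_k\le2k,\qquad c_k\le k\left(1+O\big((k^{-1}\log k)^{1/3}\big)\right)\quad\text{as }k\to\infty.\tag{1.2}$$

**Theorem 1.1.** *Let $X_1,\dots,X_n$ be independent with no ties, and let $p=1+2\tau c_k$. Then for all measurable $f_1,\dots,f_n\ge0$,*

$$\mathcal E\prod_{i=1}^nf_i(Z_i)\le\prod_{i=1}^n\big(\mathcal E f_i(Z_i)^p\big)^{1/p}.\tag{1.3}$$

*In particular, (1.3) holds with $p=4k\tau+1$.*

For Poisson samples, the factor $2$ disappears. We write $Z_x$ for the tuple of the point $x$.

**Theorem 1.2.** *Let $\Pi$ be a Poisson process with intensity $\lambda F$, where $0<\lambda<\infty$ and $F$ is a probability measure whose independent samples have no ties. Let $p=1+\tau c_k$, so that $p\le2k\tau+1$. Then for every measurable $f\ge0$,*

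$$\mathcal E\prod_{x\in\Pi}f(Z_x)\le\exp\Big(\frac1p\,\mathcal E\sum_{x\in\Pi}\big(f(Z_x)^p-1\big)\Big).\tag{1.4}$$

For identically distributed points, let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $h(Z_1)$, and put $S_n=\sum_ih(Z_i)$ and $H_n=S_n/n$. Theorem 1.1 implies that, whenever $\sigma_n$ is finite,

$$\operatorname{var}(S_n)\le(4k\tau+1)\,n\sigma_n^2.\tag{1.5}$$

The next theorem shows that little can be improved.

**Theorem 1.3.** *Let the distance be given by any norm on $\mathbb R^d$, and let $k\ge1$.*

(i) *There are $2k\tau+1$ independent points with densities for which (1.3) fails whenever $p<2k\tau+1$.*

(ii) *Let $F$ have a density that is positive on some open set, and let $p<k\tau+1$. Then (1.3) fails for independent samples from $F$ of every size $n>k\tau$, and (1.4) fails for every $\lambda>0$.*

(iii) *For every $n>k\tau$, there are a distribution with bounded density, marked by independent random signs, and a function $h$ with values in $\{-1,0,1\}$, such that $h(Z_1)$ has kurtosis at most $36$ and*
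$$\operatorname{var}(S_n)\ge\tfrac1{36}\,k\tau\,n\sigma_n^2>0.$$

As $k\to\infty$, the best exponent is therefore asymptotic to $2k\tau$ for independent samples and to $k\tau$ for Poisson samples. The convergence is uniform in the dimension and the norm.

We prove an equivalent inequality for relative entropy. The information in $Z_i$ is measured by searching outwards from $X_i$, and the information in the sample is measured by revealing the points one at a time. We show that the second procedure accounts for everything that the search learns about points revealed after $X_i$. Ordering the points at random then completes the proof.

The closest earlier result is the following inequality for fixed neighbourhoods. Its entropy form goes back to Shearer's lemma (Chung *et al.* 1986).

**Theorem 1.4 (Finner 1992).** *Let $X_1,\dots,X_n$ be independent. Let $W_i\ge0$ be a function of $(X_l)_{l\in A_i}$, where the sets $A_i$ are deterministic and no index lies in more than $r$ of them. Then $\mathcal E\prod_iW_i\le\prod_i(\mathcal EW_i^r)^{1/r}$.*

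Janson (2004) and Gavinsky *et al.* (2015) give tail bounds for fixed dependence structures of this kind. For nearest neighbours, theorem 1.4 gives only $p=n$. For variables that are read adaptively, Schramm & Steif (2010) bound each Fourier level separately, with a loss proportional to the level, and Last *et al.* (2023) develop a Poisson version.

Distribution-free bounds for nearest neighbour sums have mostly used the fact that moving one point alters at most $2k\tau+1$ tuples. This fact is combined with the bounded differences inequality or the Efron–Stein inequality (Devroye *et al.* 1996; Evans 2008; Celisse & Mary-Huard 2018; Chatterjee *et al.* 2026). Bounded differences give the square of $2k\tau+1$ where we obtain $p$. Evans (2008, theorem 1.2) states a bound on $\operatorname{var}(S_n)/(n\sigma_n^2)$ of order $k^2\beta$ times the kurtosis, where $\beta=k\tau$ is the largest in-degree. (The volume formula printed there for $\beta$ cannot be used, since it vanishes in Euclidean spaces of high dimension.) Stabilization methods, as in Penrose & Yukich (2003), treat more general functionals, but under assumptions on the sampling density.

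Stability under moving one point cannot by itself give theorem 1.1. If $B$ is a sum of $n$ fair bits, then flipping a bit alters just one of the indicators $1\{B\ge i\}$. Yet their sum has variance $n/4$, whereas their variances add up to $O(\sqrt n)$.

## 2. Applications

Throughout this section the sample has no ties and $p=1+2\tau c_k$.

### (a) Variance and tail bounds

**Corollary 2.1.** *For independent points and square-integrable $u_i(Z_i)$,*

$$\operatorname{var}\Big(\sum_iu_i(Z_i)\Big)\le p\sum_i\operatorname{var}\big(u_i(Z_i)\big).$$

*If the points are also identically distributed and $h(Z_1)$ is integrable, then for $x>0$,*

$$P(H_n-\mu_n\ge x)\le\exp\Big(-\frac np\,\sup_{t\ge0}\big[tx-\log\mathcal Ee^{t(h(Z_1)-\mu_n)}\big]\Big).\tag{2.1}$$

*Proof.* For bounded $u_i$, take $f_i=e^{tu_i}$ in (1.3) and expand the logarithms of both sides at $t=0$. The first-order terms agree, and the second-order terms give the variance bound. The general case follows by truncation. For (2.1), take $f_i=e^{t(h-\mu_n)/p}$ and apply Markov's inequality. ∎

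The inequalities of Hoeffding, Bennett and Bernstein therefore hold with $n$ replaced by $n/p$. For example, if $|h(Z_1)-\mu_n|\le M$, then

$$P(|H_n-\mu_n|\ge x)\le2\exp\Big(-\frac{nx^2}{2p(\sigma_n^2+Mx/3)}\Big).\tag{2.2}$$

#### (i) A strong law with growing $k$ and dimension

**Corollary 2.2.** *For each $n$, take $n$ independent and identically distributed points. The space, the distribution, $k$ and $h$ may all depend on $n$. Suppose that $0<\sigma_n<\infty$, and that for some $r>2$ and $a<1-2/r$,*

$$\sup_n\mathcal E\left|\frac{h(Z_1)-\mu_n}{\sigma_n}\right|^r<\infty,\qquad k\tau=O(n^a).$$

*Then $\sum_nP(|H_n-\mu_n|>\epsilon\sigma_n)<\infty$ for every $\epsilon>0$.*

*Proof.* Normalize so that $\mu_n=0$ and $\sigma_n=1$, and choose $b$ with $2/r<b<1-a$. The probability that some $|h(Z_i)|$ exceeds $n^b$ is $O(n^{1-br})$, which is summable. Truncating $h$ at $n^b$ changes its mean by $o(1)$. By (2.2), the truncated average deviates from its mean by $\epsilon/2$ with probability at most $2\exp(-cn^{1-a-b})$, for some $c>0$. ∎

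The case $r=4$, $a=0$ contains the strong law of Evans (2008).

### (b) Cross-validation and noise estimation

Let the points be identically distributed and carry class labels. Let $h(Z_i)$ indicate that a vote among the $k$ nearest neighbours misclassifies $X_i$. Then $H_n$ is the leave-one-out error, and $\mu_n$ is the expected error of the rule trained on $n-1$ points. By (2.1) and Hoeffding's lemma,

$$P(|H_n-\mu_n|\ge x)\le2\exp\Big(-\frac{2nx^2}{4k\tau+1}\Big).$$

The bounded differences inequality has $(2k\tau+1)^2$ in the denominator, and so says nothing once $k$ is of order $\sqrt n$. The present bound tends to zero whenever $k\tau=o(n)$. In a fixed space, a union bound gives $\max_{k\le k_n}|H_n-\mu_n|\to0$ almost surely if $k_n=o(n/\log n)$.

If the marks are real responses $Y_i$, then (1.5) applies to the estimators of residual moments built from $h(Z_i)=\prod_{\ell\le k}(Y_i-Y_{\nu_i(\ell)})$. It requires only that this product have finite variance.

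## 3. The entropy inequality

A *finite model* consists of independent variables $X_1,\dots,X_n$ with values in disjoint finite sets $E_1,\dots,E_n$, every value having positive probability. An element of $E_l$ is either a *site*, which has a position in $\Omega$, or the symbol $\partial_l$, which means that the $l$th point is absent. We require $\rho(x,y)\ne\rho(x,y')$ whenever $x,y,y'$ are sites from three different sets. Tuples are formed from the points that are present, and $Z_i=\partial_i$ if $X_i$ is absent. Put $\theta=1$ if no $E_l$ contains more than one site, and $\theta=2$ otherwise.

Let $P$ be the law of $X=(X_1,\dots,X_n)$, and let $Q$ be any other law on the same set. For functions $U$ and $V$ of $X$, write

$$D(U\mid V)=\mathcal E_Q\log\frac{Q(U\mid V)}{P(U\mid V)},$$

and write $D(U)$ when $V$ is constant. We use three standard properties.

(D1) $D(U\mid V)\ge0$, and $D(U,U'\mid V)=D(U\mid V)+D(U'\mid U,V)$.

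(D2) If $U'$ is a function of $(U,V)$, then $D(U'\mid V)\le D(U\mid V)$.

(D3) If $V$ is a function of $V'$ and $P(U\mid V')=P(U\mid V)$, then $D(U\mid V)\le D(U\mid V')$.

Property (D3) holds because the difference is a conditional mutual information under $Q$. The following lemma is the main step, and is proved in §4.

**Lemma 3.1.** *In a finite model, for every $Q$,*

$$\sum_{i=1}^nD(Z_i)\le(1+\theta\tau c_k)\,D(X).$$

We deduce Hölder's inequality by the usual duality (see Carlen & Cordero-Erausquin 2009).

**Corollary 3.2.** *In a finite model, (1.3) holds with $p=1+\theta\tau c_k$.*

*Proof.* By continuity we may assume that $f_i>0$. Let $M=\mathcal E_P\prod_if_i(Z_i)$, and let $Q$ have density $M^{-1}\prod_if_i(Z_i)$ with respect to $P$. Then

$$\log M=\sum_i\mathcal E_Q\log f_i(Z_i)-D(X).$$

By Jensen's inequality, $p\,\mathcal E_Q\log f_i(Z_i)\le D(Z_i)+\log\mathcal E_Pf_i(Z_i)^p$. Now sum over $i$ and apply lemma 3.1. ∎

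## 4. Proofs

### (a) Standard results

We need two elementary lemmas, both proved in appendix A. The first is the familiar bound on the overlap of nearest neighbour balls (e.g. Miller *et al.* 1997).

**Lemma 4.1.** *Let $x_1,\dots,x_m,y\in\Omega$ and $j\ge1$. Say that $x_a$ reaches $y$ if fewer than $j$ indices $b\ne a$ satisfy $\rho(x_a,x_b)\le\rho(x_a,y)$. Then at most $j\tau$ of the points reach $y$.*

In particular, a sample point belongs to at most $k\tau+1$ tuples.

The second lemma is of the type used for permutations by Carlen *et al.* (2006) and Barthe *et al.* (2011). Write $\mathrm{KL}$ for relative entropy. For a law $F$ on a finite set and a subset $B$, let $F^B$ be the law obtained by merging all elements outside $B$ into one.

**Lemma 4.2.** *Let $F$ and $G$ be laws on a finite set, with $F$ strictly positive. If no element lies in more than $b$ of the subsets $B_1,\dots,B_m$, then*

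$$\sum_i\mathrm{KL}(G^{B_i},F^{B_i})\le2b\,\mathrm{KL}(G,F).$$

### (b) Searching outwards from a point

Fix a finite model, a law $Q$ and an index $i$. If $X_i$ is present, order the sites outside $E_i$ by increasing distance from $X_i$, and denote this order by $\prec$. Ties can occur only within a single set $E_l$, and are broken by a fixed rule. For a site $y\in E_l$ with $l\ne i$, define

$$\xi_y=1\{X_l=y\},\qquad V_{i,y}=\big(X_i,(\xi_{y'})_{y'\prec y}\big),\qquad N_{i,y}=\{m\ne i:X_m\prec y\}.$$

Thus $V_{i,y}$ is what the search knows when it arrives at $y$, and $N_{i,y}$ is the set of indices that it has found. The set $N_{i,y}$ is determined by $V_{i,y}$. Put

$$a_{i,y}=\mathrm{kl}\big(Q(\xi_y=1\mid V_{i,y}),\,P(\xi_y=1\mid V_{i,y})\big)\ge0,$$

where $\mathrm{kl}$ is the relative entropy of two Bernoulli laws. If $l\in N_{i,y}$, then both probabilities vanish and $a_{i,y}=0$. If $X_i$ is absent, we set $a_{i,y}=0$ and $N_{i,y}=\emptyset$. Sums over $y$ are always over sites outside $E_i$.

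**Lemma 4.3.** *For every $i$,*

$$D(Z_i)\le D(X_i)+\mathcal E_Q\sum_y1\{|N_{i,y}|<k\}\,a_{i,y}.$$

*Proof.* Record $X_i$. If it is present, record the values $\xi_y$ in the order $\prec$ until $k$ ones have appeared, and record a blank for every later site. The record determines $Z_i$. The value $\xi_y$ is recorded precisely when $|N_{i,y}|<k$. This event is determined by the earlier record, and when it occurs the earlier record is $V_{i,y}$. The result follows from (D1) and (D2). ∎

### (c) Revealing the points one at a time

We write $X_{<l}=(X_1,\dots,X_{l-1})$, and similarly $X_{\le i}$.

**Lemma 4.4.** *Let $I$ be an initial segment of $\{1,\dots,n\}$, and let $j\ge1$. Then*

$$\mathcal E_Q\sum_{i\in I}\sum_{l>i}\sum_{y\in E_l}1\{|N_{i,y}\cap I|<j\}\,a_{i,y}\le\theta j\tau\,D(X).$$

*Proof.* For $i\in I$ and $l>i$, let $B_{il}$ be the set of sites $y\in E_l$ with

$$|\{m\in N_{i,y}\cap I:m<l\}|<j.$$

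If $X_i$ is absent, let $B_{il}$ be empty. In either case $B_{il}$ is determined by $X_{<l}$. Let $Y_{il}=X_l$ if $X_l\in B_{il}$, and let $Y_{il}$ be a blank otherwise. Put $Y_i=(Y_{il})_{l>i}$.

*Step 1.* Fix $l$ and condition on $X_{<l}$. Apply lemma 4.1 to the points $X_m$ that are present and have $m\in I$, $m<l$. It shows that no site lies in more than $j\tau$ of the sets $B_{il}$. Under $P$, the variable $X_l$ is independent of $X_{<l}$, so lemma 4.2 gives

$$\sum_{i\in I,\ i<l}D(Y_{il}\mid X_{<l})\le\theta j\tau\,D(X_l\mid X_{<l})$$

when $\theta=2$. When $\theta=1$, at most $j\tau$ of the sets $B_{il}$ are non-empty, and the same inequality follows from (D2). Summing over $l$ and using (D1), we obtain

$$\sum_{i\in I}\sum_{l>i}D(Y_{il}\mid X_{<l})\le\theta j\tau\,D(X).\tag{4.1}$$

*Step 2.* Fix $i\in I$. If $X_i$ is present, then $B_{il}$ depends only on $X_i$ and on its $j$ nearest neighbours among the points $X_m$ with $m\in I\setminus\{i\}$ and $m<l$. Suppose that $i<m<l$ and that $Y_{im}$ is blank. Then $X_m$ is either absent or farther from $X_i$ than $j$ points with smaller indices in $I\setminus\{i\}$, so it is not one of these neighbours.

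Hence $B_{il}$ is determined by $X_{\le i}$ and $(Y_{im})_{i<m<l}$, which are themselves functions of $X_{<l}$. The $P$-law of $Y_{il}$ given $X_{<l}$ depends only on $B_{il}$. By (D1) and (D3),

$$D(Y_i\mid X_{\le i})=\sum_{l>i}D\big(Y_{il}\mid X_{\le i},(Y_{im})_{i<m<l}\big)\le\sum_{l>i}D(Y_{il}\mid X_{<l}).\tag{4.2}$$

*Step 3.* We now read $Y_i$ in a different order. Suppose that $X_i$ is present. Let $A_i$ be the set of sites $y\in\bigcup_{l>i}E_l$ with $|N_{i,y}\cap I|<j$. It is an initial segment of these sites under $\prec$, and $A_i\cap E_l\subseteq B_{il}$.

Given $X_{\le i}$, go through these sites in the order $\prec$, recording $\xi_y$ if $y\in A_i$ and a blank otherwise. Whether $y\in A_i$ is determined by $X_{\le i}$ and the earlier record. If $y\in A_i\cap E_l$, then $\xi_y=1\{Y_{il}=y\}$. By induction, the whole record is a function of $(X_{\le i},Y_i)$.

On the event $y\in A_i$, knowing $X_{\le i}$ and the earlier record is the same as knowing $(X_{<i},V_{i,y})$. Take $A_i$ to be empty when $X_i$ is absent. Then (D1) and (D2) give

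$$D(Y_i\mid X_{\le i})\ge\mathcal E_Q\sum_{y\in A_i}\mathrm{kl}\big(Q(\xi_y=1\mid X_{<i},V_{i,y}),\,P(\xi_y=1\mid X_{<i},V_{i,y})\big).$$

Given $X_i$, each entry of $V_{i,y}$ concerns a single point, and $y\in E_l$ for some $l>i$. By independence under $P$, the second argument of $\mathrm{kl}$ therefore equals $P(\xi_y=1\mid V_{i,y})$. The event $y\in A_i$ is determined by $V_{i,y}$, and $\mathrm{kl}$ is convex in its first argument. Conditioning on $V_{i,y}$ under $Q$ thus yields

$$D(Y_i\mid X_{\le i})\ge\mathcal E_Q\sum_{y\in A_i}a_{i,y}.\tag{4.3}$$

Sum (4.3) over $i\in I$, and apply (4.2) and (4.1). ∎

### (d) A random order

The next step controls $k$ neighbours in the sample by $j$ neighbours in a random subsample, in the manner of Clarkson & Shor (1989).

*Proof of lemma 3.1.* Fix $j$ and $s$. Give the indices independent uniform times $t_1,\dots,t_n\in[0,1]$, independent of $X$. The quantities in §4*b* do not depend on how the points are numbered. We may therefore apply lemma 4.4 with the indices ordered by their times, and with $I=\{i:t_i\le s\}$.

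Fix a value of $X$, an index $i$ and a site $y\in E_l$ such that $|N_{i,y}|<k$ and $a_{i,y}>0$. Neither $i$ nor $l$ belongs to $N_{i,y}$. The term $a_{i,y}$ appears in lemma 4.4 when

$$t_i\le s,\qquad t_l>t_i,\qquad|N_{i,y}\cap I|<j.$$

The first two conditions together have probability $s(1-s/2)$, and the third is independent of them. The term therefore appears with probability at least

$$w=s(1-s/2)\,P(\mathrm{Bin}(k-1,s)<j).$$

All terms are non-negative, so averaging over the times gives

$$w\sum_i\mathcal E_Q\sum_y1\{|N_{i,y}|<k\}\,a_{i,y}\le\theta j\tau\,D(X).$$

By (D3) and (D1), we also have $\sum_iD(X_i)\le\sum_iD(X_i\mid X_{<i})=D(X)$. Lemma 4.3 now shows that $\sum_iD(Z_i)\le(1+\theta\tau j/w)D(X)$. Take the infimum over $j$ and $s$. ∎

### (e) General distributions

By monotone convergence, it suffices to prove theorems 1.1 and 1.2 for bounded functions.

*Proof of theorem 1.1.* For each $l$, draw $N$ independent copies of $X_l$, independently for different $l$. Regard these copies as the distinct sites of $E_l$, with the uniform law. Since the sample has no ties, this is almost surely a finite model, and corollary 3.2 applies with $\theta\le2$.

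In this model, the expectation of a bounded function $G$ of the sample is the average of $G$ over the $N^n$ choices of sites. This average has mean $\mathcal EG(X_1,\dots,X_n)$ and variance $O(1/N)$. Letting $N\to\infty$ proves (1.3). ∎

*Proof of theorem 1.2.* Let $y_1,y_2,\dots$ be independent with law $F$. For $N>\lambda$, retain each of $y_1,\dots,y_N$ independently with probability $\lambda/N$, and call the retained set $\Pi_N$. Given the $y_l$, this is almost surely a finite model with $\theta=1$. Apply corollary 3.2 with $f_l=f$ on tuples and $f_l(\partial_l)=1$, and use $v\le e^{v-1}$. This gives (1.4) for $\Pi_N$, conditionally on the $y_l$.

Each of the two expectations in (1.4) is that of a symmetric function $G$ satisfying $|G(\Pi)|\le C^{|\Pi|+1}$ for some constant $C$. For such a function,

$$\mathcal E\big(G(\Pi_N)\mid y_1,y_2,\dots\big)=\sum_mP(\mathrm{Bin}(N,\lambda/N)=m)\,U_{N,m},$$

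where $U_{N,m}$ is the average of $G$ over the $m$-element subsets of $y_1,\dots,y_N$. The binomial probabilities are at most $\lambda^m/m!$. By the strong law for $U$-statistics and dominated convergence, the sum tends almost surely to $\mathcal EG(\Pi)$. ∎

### (f) Lower bounds

Choose unit vectors $e_1,\dots,e_\tau$ and $\epsilon\in(0,1/5)$ such that $\|e_a-e_b\|>1+4\epsilon$ for $a\ne b$. Note that $\tau\ge2$. A *cluster* consists of a *hub*, which is the ball of radius $\epsilon$ about the origin, and $\tau$ *cells*, which are the balls of radius $\epsilon$ about the $e_a$. Clusters may be translated and rescaled, and are always placed far from the rest of the sample.

A point in a cell is closer to every point of the hub than to any point of another cell. Hence:

$(\ast)$ If the hub is occupied and a cell contains at most $k$ sample points, then the tuple of each of these points contains a point of the hub.

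*Proof of theorem 1.3.* (i) Take two clusters. To each of the $2\tau$ cells assign $k$ points, uniformly distributed in that cell. Let the last point $X_n$, where $n=2k\tau+1$, be uniform on the union of the two hubs.

By $(\ast)$, the tuples of the cluster that receives $X_n$ all contain it. The tuples of the other cluster do not, because that cluster has at least $k+1$ points. Every tuple therefore determines which hub contains $X_n$. Let $f_i(Z_i)$ be the indicator that it is the first hub. Then (1.3) reads $1/2\le2^{-n/p}$, which forces $p\ge n$.

(ii) Place a small cluster inside the open set. Let $A$ be a subset of its hub with $F(A)=\eta>0$. Put $f=\eta^{-1/p}$ on tuples that contain a point of $A$, and $f=1$ on all others.

With probability at least $c\eta$, where $c>0$ does not depend on $\eta$, there is one point in $A$, there are $k$ points in each cell, and any remaining points lie far from the cluster. On this event $k\tau+1$ tuples meet $A$. The left sides of (1.3), with every $f_i=f$, and of (1.4) are thus at least $c\eta^{1-(k\tau+1)/p}$. This tends to infinity as $\eta\to0$.

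The right sides stay bounded. Indeed, $\mathcal Ef(Z_i)^p\le1+n$ in (1.3). In (1.4), the expected number of tuples meeting $A$ is at most $(k\tau+1)\lambda\eta$, by lemma 4.1.

(iii) Take $m=\lceil2n/(k\tau)\rceil$ clusters. Spread mass $1/(k\tau)$ uniformly over the hubs, and the remaining mass uniformly over the cells. Each hub has mass $q\in[1/(3n),1/(2n)]$, and each cell has mass at most $k/(2n)$. Mark the points by independent random signs. Let $h$ be the sign of the first entry of the tuple that lies in a hub, and let $h=0$ if there is none. Then $\mu_n=0$ and $\sigma_n^2=P(h(Z_1)\ne0)$, and the kurtosis is $\sigma_n^{-2}$.

The point $X_1$ lies in a cell with probability at least $1/2$. Given this, the hub of its cluster contains exactly one point with probability $(n-1)q(1-q)^{n-2}\ge1/9$, since $n\ge3$. Given both events, the number of other points in the cell of $X_1$ has mean at most $(n-2)k/(2n-1)\le k/2$. That number is therefore less than $k$ with probability at least $1/2$. By $(\ast)$, $\sigma_n^2\ge1/36$.

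Let $M_l$ be the number of tuples whose first entry in a hub is $X_l$. The signs are independent of the positions, so $\operatorname{var}(S_n)=\mathcal E\sum_lM_l^2$. Moreover $\mathcal E\sum_lM_l=n\sigma_n^2$, and $M_l=0$ unless $X_l$ lies in a hub. By the Cauchy–Schwarz inequality,

$$\operatorname{var}(S_n)\ge\frac{(n\sigma_n^2)^2}{n/(k\tau)}\ge\frac{k\tau}{36}\,n\sigma_n^2.\qquad∎$$

## 5. Conclusion

In a sample without ties, nearest neighbour tuples satisfy the same Hölder inequality as functions of fixed neighbourhoods with overlap of order $k\tau$. No condition on densities or on the dimension is needed beyond the finiteness of $\tau$.

Evans (2008) suspected that the exponential dependence of his variance bound on the dimension would be hard to remove, citing the order $2^dn$ of the number of intersecting pairs of nearest neighbour balls. Theorem 1.3(iii) shows that a distribution-free bound cannot remove it, even under bounded kurtosis. The correct factor is the kissing number, however, which in Euclidean space is exponentially smaller than $2^d$. The distribution in that example depends on $n$, so the example does not rule out dimension-free limiting variances for a fixed density, such as that of Devroye *et al.* (2018).

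We have not found the exact exponent for fixed $k$. In particular, we do not know whether $2k\tau+1$ always suffices in theorem 1.1, or $k\tau+1$ in theorem 1.2. For identically distributed samples of fixed size, our bounds on the exponent differ by a factor of at most $4$, which tends to $2$ as $k\to\infty$.

## Appendix A. Standard results

*The kissing number of a norm.* Unit vectors at mutual distances greater than $1$ satisfy (1.1) with $y=0$. Conversely, suppose that (1.1) holds with $y=0$ and $t\ge2$. Then no $x_a$ is zero, and we may write $x_a=r_ae_a$ with $\|e_a\|=1$. If $r_a\ge r_b$, then

$$r_a<\|x_a-x_b\|\le(r_a-r_b)+r_b\|e_a-e_b\|,$$

so $\|e_a-e_b\|>1$. ∎

*Proof of lemma 4.1.* This argument and the preceding one follow the appendix of Evans (2008). Among the points that reach $y$, select one, $x_a$, that is farthest from $y$. Delete it, together with every $x_b$ such that $\rho(x_a,x_b)\le\rho(x_a,y)$. This deletes at most $j$ points. Repeat until no point that reaches $y$ remains.

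If $x_b$ is selected after $x_a$, then $\rho(x_a,x_b)>\rho(x_a,y)\ge\rho(x_b,y)$. The selected points thus satisfy (1.1), and there are at most $\tau$ rounds. ∎

*Proof of lemma 4.2.* Put $\delta=G-F$ and $F_t=F+t\delta$. By Taylor's formula,

$$\mathrm{KL}(G,F)=\int_0^1(1-t)J_t\,\mathrm dt,\qquad J_t=\sum_y\frac{\delta(y)^2}{F_t(y)}.$$

The same formula holds for $G^B$ and $F^B$, with $J_t$ replaced by

$$\sum_{y\in B}\frac{\delta(y)^2}{F_t(y)}+\frac{\delta(B)^2}{1-F_t(B)},$$

where the last term is omitted if $B$ is the whole set. Since $\delta$ has total mass zero, $\delta(B)=\sum_y\delta(y)\big(1_B(y)-F_t(B)\big)$. The Cauchy–Schwarz inequality then gives

$$\delta(B)^2\le J_t\,F_t(B)\big(1-F_t(B)\big).$$

On summing over the $B_i$, the first terms contribute at most $bJ_t$. The last terms contribute at most $J_t\sum_iF_t(B_i)\le bJ_t$. ∎

*Proof of (1.2).* The choice $s=1$, $j=k$ gives $c_k\le2k$. For $k\ge3$, take $s=(k^{-1}\log k)^{1/3}$ and $j=\lceil(1+s)sk\rceil$. By Chernoff's bound,

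$$P(\mathrm{Bin}(k-1,s)\ge j)\le e^{-s^3k/3}=k^{-1/3}\le s.$$

Hence

$$c_k\le\frac{(1+s)sk+1}{s(1-s/2)(1-s)}=k(1+O(s)).\qquad∎$$

## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M. & Maurey, B. 2011 Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.* **2011**, 2177–2216.

Carlen, E. A. & Cordero-Erausquin, D. 2009 Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* **19**, 373–405.

Carlen, E., Lieb, E. H. & Loss, M. 2006 An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13**, 1–18.

Celisse, A. & Mary-Huard, T. 2018 Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *J. Mach. Learn. Res.* **19**. (arXiv:1508.04905)

Chatterjee, A., Niu, Z. & Bhattacharya, B. B. 2026 Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. (arXiv:2607.04692)

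Chung, F. R. K., Graham, R. L., Frankl, P. & Shearer, J. B. 1986 Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* **43**, 23–37.

Clarkson, K. L. & Shor, P. W. 1989 Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

Devroye, L., Györfi, L. & Lugosi, G. 1996 *A probabilistic theory of pattern recognition*. New York, NY: Springer.

Devroye, L., Györfi, L., Lugosi, G. & Walk, H. 2018 A nearest neighbor estimate of the residual variance. *Electron. J. Stat.* **12**, 1752–1778.

Evans, D. 2008 A law of large numbers for nearest neighbour statistics. *Proc. R. Soc. A* **464**, 3175–3192.

Finner, H. 1992 A generalization of Hölder's inequality and some probability inequalities. *Ann. Prob.* **20**, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. & Srinivasan, S. 2015 A tail bound for read-$k$ families of functions. *Random Struct. Algor.* **47**, 99–108.

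Janson, S. 2004 Large deviations for sums of partly dependent random variables. *Random Struct. Algor.* **24**, 234–248.

Kabatiansky, G. A. & Levenshtein, V. I. 1978 Bounds for packings on a sphere and in space. *Probl. Peredachi Inf.* **14**, 3–25.

Last, G., Peccati, G. & Yogeshwaran, D. 2023 Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. *Random Struct. Algor.* **63**, 457–511.

Miller, G. L., Teng, S.-H., Thurston, W. & Vavasis, S. A. 1997 Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44**, 1–29.

Penrose, M. D. & Yukich, J. E. 2003 Weak laws of large numbers in geometric probability. *Ann. Appl. Prob.* **13**, 277–303.

Schramm, O. & Steif, J. E. 2010 Quantitative noise sensitivity and exceptional times for percolation. *Ann. Math.* **171**, 619–672.

Wyner, A. D. 1965 Capabilities of bounded discrepancy decoding. *Bell Syst. Tech. J.* **44**, 1061–1122.
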